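# A Short Proof of Tight Generalization Bounds for Matrix Completion Via Constrained Factorization

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Moridomi, Hatano and Takimoto showed that matrices with $L_1$- and $L_\infty$-constrained factors have Rademacher complexity $O(B\sqrt{(MK+N\log K)/T})$, and that this order is optimal. We give short, self-contained proofs of both statements. For the upper bound, the factors are moved to a corner of their domain, one row or column at a time. For the lower bound, we use only the fact that the class contains every $\pm B$ matrix with at most $K$ distinct rows. The proofs also give the best possible constant in the upper bound, and the worst-case order for all values of the parameters.

***key words:*** *matrix completion, constrained factorization, Rademacher complexity, shattering, generalization error bound*

## 1. Introduction

In collaborative filtering, a learner sees $T$ entries of a table of ratings, given by $N$ users to $M$ items, and has to predict the others. It is usual to look for a predictor of the form $\hat X=UV^\top$, with $U\in\mathbb R^{N\times K}$ and $V\in\mathbb R^{M\times K}$. Moridomi, Hatano and Takimoto [1] studied two classes of such predictors. In both, the columns of $V$ lie in the convex hull of a finite set $\mathcal P\subseteq[-B,B]^M$.

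**Convex combination constraints:** Each row of $U$ is a probability vector. Every user is thus a mixture of $K$ model users.

**Norm constraints:** Each row of $U$ has $L_1$ norm at most 1, and its entries may have either sign.

The main theorem of [1] bounds the Rademacher complexity of the first class, on every sample, by

$$
B\sqrt{\frac{8(K\ln|\mathcal P|+N\ln K)}{T}} .
$$

A bound for the second class is deduced from it. When $\operatorname{conv}(\mathcal P)$ is the cube $[-B,B]^M$, a matching lower bound is proved for large $T$. This paper simplifies both halves of the result.

For the upper bound, [1] regards the factors as composed functions. It proves one lemma on convex hulls and composition, and a second, described there as crucial, on convex hulls of Cartesian powers. The second class is then embedded in a class of the first kind with $2K+1$ model users. We need neither the lemmas nor the embedding. There is no need to write a hypothesis as a convex combination of simple hypotheses: it is enough to find, for each choice of signs, one simple hypothesis that does at least as well. A single paragraph and one chain of inequalities then cover both classes, with 2 in place of 8.

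For the lower bound, [1] expresses the complexity as an expected maximum over assignments of users to model users. It estimates this maximum twice, once by a random assignment and a Chernoff bound, and once by an assignment built from the signs. We instead place the sample on entries whose signs the class can choose freely. The supremum is then known exactly, and no maximum over assignments has to be estimated.

## 2. Related Work

Srebro, Alon and Jaakkola [2] obtained generalization bounds of order $\tilde O(\sqrt{K(N+M)/T})$ from the rank constraint alone. Srebro and Shraibman [3] bounded the Rademacher complexity of the max-norm ball by reducing to finitely many sign matrices. The closest work to ours is [1], and we know of no other proof of its theorems. The finite family that we count is the one counted there. The idea of labelling model users by $\lfloor\log_2K\rfloor$ bits also comes from [1].

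Similar rates occur in minimax estimation under squared error. Gao et al. [4] treat biclustered matrices. Klopp et al. [5] obtain the rate $\min\{MK+N\log(eK),NM\}$ for matrices with at most $K$ distinct rows, and prove their lower bound by varying one factor at a time. We do not use these results.

The tools below are classical. That a bilinear program has an optimum at a pair of vertices is a basic fact of optimization (see Konno [6]). The exponential moment estimate is the proof of Massart's finite class lemma [7]. Repeating the points of a shattered set is a standard way to bound a Rademacher complexity from below (see Srebro, Sridharan and Tewari [8, Appendix A.3]). We prove each of these steps where it is used. Our contribution is the shorter derivation that they allow.

## 3. Preliminaries

This section fixes the setting, which is that of [1]. We write $[n]=\{1,\dots,n\}$, and $e_1,e_2,\dots$ for the standard unit vectors.

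### 3.1 Problem Setting

Fix a matrix $X\in\mathbb R^{N\times M}$ and a distribution $D$ on $[N]\times[M]$. A sample $S$ of size $T$ consists of positions $(i_1,j_1),\dots,(i_T,j_T)$, with repetitions allowed, together with the entries of $X$ at these positions. The loss $\ell$ is $L$-Lipschitz in its first argument and satisfies $|\ell|\le C$. The generalization error and the empirical error of $\hat X$ are

$$
\ell(\hat X;X)=\mathbb E_{(i,j)\sim D}\,\ell(\hat X_{i,j},X_{i,j}),
\qquad
\hat\ell_S(\hat X;X)=\frac1T\sum_{t=1}^T\ell(\hat X_{i_t,j_t},X_{i_t,j_t}).
$$

### 3.2 Deriving Generalization Bounds

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. The Rademacher complexity of a class $\mathcal X$ on $S$ is

$$
\hat R_S(\mathcal X)=\frac1T\,\mathbb E_\sigma\sup_{\hat X\in\mathcal X}\sum_{t=1}^T\sigma_t\hat X_{i_t,j_t}.
$$

As in [1], the following textbook theorem turns a bound on $\hat R_S$ into a generalization bound. It plays no part in our estimates of $\hat R_S$.

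**Theorem 1** ([9, Theorem 3.3 and Lemma 5.7])**.** *Draw the positions of $S$ independently from $D$, and let $0<\delta<1$. With probability at least $1-\delta$, all $\hat X\in\mathcal X$ satisfy*

$$
\ell(\hat X;X)\le\hat\ell_S(\hat X;X)+2L\hat R_S(\mathcal X)+6C\sqrt{\frac{\ln(2/\delta)}{2T}} .
$$

## 4. Generalization Bounds for the Two Hypothesis Classes

We first prove the main theorem in a form that covers both classes, and then read off its special cases.

### 4.1 Matrix Factorization with Convex Hull Constraints

For nonempty finite sets $\mathcal Q\subseteq\{\pm e_1,\dots,\pm e_K\}$ and $\mathcal P\subseteq[-B,B]^M$, let

$$
\mathcal X(\mathcal Q,\mathcal P)=\{UV^\top:\ \text{the $N$ rows of $U$ lie in }\operatorname{conv}(\mathcal Q),\ \text{the $K$ columns of $V$ lie in }\operatorname{conv}(\mathcal P)\}.
$$

**Theorem 2.** *Let $H=K\ln|\mathcal P|+N\ln|\mathcal Q|$. For every sample $S$ of size $T$,*

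$$
\hat R_S(\mathcal X(\mathcal Q,\mathcal P))\le B\sqrt{\frac{2H}{T}} .
$$

*Proof.* Call $(U,V)$ a *corner* if all rows of $U$ lie in $\mathcal Q$ and all columns of $V$ lie in $\mathcal P$. There are $|\mathcal Q|^N|\mathcal P|^K=e^H$ corners. At a corner, each entry of $UV^\top$ is an entry of $V$ up to sign, so it lies in $[-B,B]$.

For fixed $\sigma$, the sum $f(U,V)=\sum_t\sigma_t(UV^\top)_{i_t,j_t}$ is affine in any single row of $U$ and in any single column of $V$. An affine function on the convex hull of a finite set is maximized at a point of that set. So we can move the rows of $U$ into $\mathcal Q$ and the columns of $V$ into $\mathcal P$, one at a time, without decreasing $f$. Hence $f$ is maximized at a corner.

Let $\lambda>0$. By Jensen's inequality, the independence of the signs, and $\cosh x\le e^{x^2/2}$,

$$
e^{\lambda T\hat R_S}
\le\mathbb E_\sigma\max_{\text{corners}}e^{\lambda f(U,V)}
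\le\sum_{\text{corners}}\ \prod_{t=1}^T\cosh\!\big(\lambda(UV^\top)_{i_t,j_t}\big)
\le e^{H+\lambda^2B^2T/2}.
$$

Thus $\hat R_S\le H/(\lambda T)+\lambda B^2/2$. The infimum over $\lambda>0$ is $B\sqrt{2H/T}$. $\square$

### 4.2 Convex Combination Constraints and Norm Constraints

The convex hull of $\{e_1,\dots,e_K\}$ is the probability simplex, and that of $\{\pm e_1,\dots,\pm e_K\}$ is the unit $L_1$ ball. These two choices of $\mathcal Q$ therefore give exactly the two classes of [1], which we denote by $\mathcal X$ and $\tilde{\mathcal X}$.

**Corollary 3.** *For every nonempty finite $\mathcal P\subseteq[-B,B]^M$ and every sample $S$ of size $T$,*

$$
\hat R_S(\mathcal X)\le B\sqrt{\frac{2(K\ln|\mathcal P|+N\ln K)}{T}},
\qquad
\hat R_S(\tilde{\mathcal X})\le B\sqrt{\frac{2(K\ln|\mathcal P|+N\ln (2K))}{T}} .
$$

The $L_\infty$ ball of radius $B$ is the convex hull of the $2^M$ points of $\{-B,B\}^M$. The $L_1$ ball of radius $B$ is the convex hull of the $2M$ points $\pm Be_j$. Theorem 1 now gives the generalization bounds.

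**Corollary 4.** *Let the columns of $V$ range over $[-B,B]^M$. With probability at least $1-\delta$, all $\hat X\in\mathcal X$ satisfy*

$$
\ell(\hat X;X)-\hat\ell_S(\hat X;X)\le 2LB\sqrt{\frac{2(MK\ln2+N\ln K)}{T}}+6C\sqrt{\frac{\ln(2/\delta)}{2T}} .
$$

*If the columns range over the $L_1$ ball of radius $B$, then $MK\ln2$ can be replaced by $K\ln(2M)$. Both statements hold for $\tilde{\mathcal X}$ with $\ln(2K)$ in place of $\ln K$.*

The factor $\sqrt2$ in Theorem 2 cannot be reduced, even for the cube (see the Appendix).

## 5. A Matching Lower Bound on the Rademacher Complexity

In this section $\mathcal X$ is the first class with $\mathcal P=\{-B,B\}^M$ and $B>0$. Put

$$
H=MK\ln2+N\ln K,\qquad A=\min\{2H,\ NM,\ T\}.
$$

A set of positions is *shattered* if every assignment of the values $\pm B$ to these positions extends to a matrix in $\mathcal X$.

**Theorem 5.** *For all positive integers $N,M,K,T$, some sample $S$ of size $T$ satisfies*

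$$
\hat R_S(\mathcal X)\ge\frac B5\sqrt{\frac AT}.
$$

*Proof.* The class $\mathcal X$ contains every $\pm B$ matrix with at most $K$ distinct rows: list these rows among the columns of $V$, and let each row of $U$ select one of them. With $r=\lfloor\log_2K\rfloor$, this gives two shattered sets.

* The first $\min\{K,N\}$ rows are shattered. Fill all other rows with copies of the first.
* The first $\min\{r,M\}$ columns are shattered. Fill all other columns with $B$, which leaves at most $2^r\le K$ distinct rows.

The larger of the two sets has $\min\{NM,\max\{MK,Nr\}\}$ positions. Since $K\le2^{r+1}-1\le3^r$, we have $H\le MK\ln2+Nr\ln3\le2\max\{MK,Nr\}$. Discarding positions if there are more than $T$, we obtain a shattered set $Z$ of size $d$ with $A/4\le d\le T$.

Spread the $T$ sample points over $Z$ as evenly as possible. Each position occurs at least $\lfloor T/d\rfloor\ge T/(2d)$ times. Let $G_z$ be the sum of the signs $\sigma_t$ with $(i_t,j_t)=z$. A sum $G$ of $m\ge1$ independent signs has $\mathbb EG^2=m$ and $\mathbb EG^4=3m^2-2m$, so Hölder's inequality $(\mathbb EG^2)^3\le(\mathbb E|G|)^2\,\mathbb EG^4$ gives $\mathbb E|G|\ge\sqrt{m/3}$. Because $Z$ is shattered, one hypothesis can match the signs of all the $G_z$. Therefore

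$$
\hat R_S(\mathcal X)=\frac BT\sum_{z\in Z}\mathbb E|G_z|
\ge\frac{Bd}{T}\sqrt{\frac{T}{6d}}
\ge B\sqrt{\frac{A}{24T}}
\ge\frac B5\sqrt{\frac AT}. \qquad\square
$$

For $T\ge NM$, this gives the bound $\Omega(B\sqrt{(MK+N\log K)/T})$ of [1, Theorem 6] whenever $H=O(NM)$. For example, if $K\le\min\{N,2^M\}$, then $H\le2NM$, and we get $\hat R_S(\mathcal X)\ge\frac B8\sqrt{H/T}$.

The condition $H=O(NM)$ is not written in [1], but it is necessary for that bound to hold with an absolute constant. Indeed, suppose a sample contains each position $z$ exactly $m_z$ times. At most $\min\{NM,T\}$ of the $m_z$ are nonzero, so the Cauchy–Schwarz inequality gives

$$
\hat R_S(\mathcal X)\le\frac BT\sum_z\mathbb E|G_z|\le\frac BT\sum_z\sqrt{m_z}\le B\sqrt{\frac{\min\{NM,T\}}{T}} .
$$

Together with Theorems 2 and 5, this determines the worst case for all parameters.

**Corollary 6.** *For all positive integers $N,M,K,T$,*

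$$
\frac B5\sqrt{\frac AT}\ \le\ \max_{|S|=T}\hat R_S(\mathcal X)\ \le\ B\sqrt{\frac AT}.
$$

## 6. Conclusion

We have reproved the upper and lower bounds of Moridomi, Hatano and Takimoto by direct arguments. For the cube, both bounds come from the $\pm B$ matrices with at most $K$ distinct rows. One of these matrices always attains the supremum, and there are at most $2^{MK}K^N$ of them. They realize every sign pattern on $K$ rows, and every sign pattern on $\lfloor\log_2K\rfloor$ columns. This accounts for the two terms $MK$ and $N\log K$.

## Appendix: Optimality of the Constant

This appendix is not used in the proofs above. Let $\mathcal X$ and $H$ be as in Section 5, and suppose that $\hat R_S(\mathcal X)\le cB\sqrt{H/T}$ holds for all parameters and all samples.

In the copy of [1] available to us, Corollary 3 displays this inequality with no numerical factor, although the theorem from which it is derived has the factor $\sqrt8$. That display must be read up to a constant. If $N=K=1$, $T=M$ and each entry is sampled once, then $\hat R_S(\mathcal X)=B$, whereas $B\sqrt{H/T}=B\sqrt{\ln2}$.

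In fact $c\ge\sqrt2$. Let $K=M$ be a power of two and let $N=K^2$, so that $H=N\ln(2K)$. Sample every entry $n$ times, so that $T=nNM$. Fix $V=BW$, where $W$ is a $\pm1$ Hadamard matrix of order $K$, and set

$$
Y_{i,k}=\frac1{\sqrt{nM}}\sum_{j=1}^MG_{(i,j)}W_{j,k}.
$$

Choosing the best unit vector for each row of $U$ gives $T\hat R_S(\mathcal X)\ge BN\sqrt{nM}\;\mathbb E\max_kY_{1,k}$. Hence

$$
c\ge\frac{\mathbb E\max_kY_{1,k}}{\sqrt{\ln(2K)}} .
$$

The vector $(Y_{1,k})_{k\in[K]}$ has identity covariance. By the central limit theorem, it converges in distribution to a standard Gaussian vector $g$ as $n\to\infty$. Its maximum has second moment at most $K$, so the expected maximum converges to $\mathbb E\max_kg_k$. Finally, $\mathbb E\max_kg_k/\sqrt{2\ln K}\to1$ as $K\to\infty$ (see [10, Chapter 2]). This proves $c\ge\sqrt2$.
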